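# Temporal Score Extrapolation and the Sharp Limit of Local Temperature Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a pre-trained diffusion or flow model can be sharpened. Local temperature sampling, introduced by Xu et al., divides the variance of every component of a Gaussian mixture by $k$ and keeps its mean and weight. Their guarantee needs well-separated components. We treat arbitrary mixtures in $\mathbb R^d$ with a common isotropic variance and polynomially bounded means, given a model with $L^2$ error $\varepsilon$. For $\log d\ll\log(1/\varepsilon)\ll d$, the problem has a sharp threshold at

$$k=1+\frac4\pi\sqrt{\frac{\log(1/\varepsilon)}d}.$$

Below it, a training-free sampler attains vanishing total variation error with polynomially many model evaluations. Above it, every procedure, including fine-tuning with unlimited computation, has error close to one on some mixture. We also determine the threshold up to constants for exponentially small errors. For $N$ components, every fixed $k$ is attainable with $\varepsilon=1/\mathrm{poly}(N,d)$ and no separation. The proofs also give the sharp stability threshold of the high-dimensional backward heat equation in total variation.

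## 1 Introduction

Users of generative models often want samples that are more concentrated than the training data. Xu et al. (2025) formalized this as *local temperature scaling*, in which each component of a mixture shrinks while its weight is preserved. Their method, Temporal Score Rescaling (TSR), multiplies the score by a time-dependent factor. It is exact for one isotropic Gaussian, and they bound its score error for well-separated mixtures. They leave open whether a better algorithm can handle other distributions.

In this work, we ask which temperatures a pre-trained model can support, whatever the algorithm. Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$, let $\mu$ be the law of the component means, and put $p_t=\mu*\phi_t$. The data distribution is $p_1$ and the target is $p_{1/k}$. For $k<1$ it suffices to add noise. For $k>1$ the target lies outside the range $t\ge1$ on which the model was trained.

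The answer depends on the accuracy of the model. Write $L=\log(1/\varepsilon)$. The largest attainable $k$ satisfies

$$k-1\asymp\sqrt{L/d}+L/d,$$

and the constant is $4/\pi$ when $L\ll d$. Thus a small sharpening requires $L\approx\frac{\pi^2}{16}d(k-1)^2$, and this accuracy is sufficient.

We attain the limit with *Temporal Score Extrapolation* (TSE), which combines rescaled scores from several noise levels. It is (a) training free, (b) valid for any number of components and any overlap, (c) robust to arbitrary $L^2$ errors of the stated size, and (d) polynomial in its number of model evaluations.

## 2 Prior Art

**Temperature Sampling.** Fine-tuning (Shih et al., 2023), particle reweighting (Skreta et al., 2025) and time shifting (Li et al., 2026) target the global power $p^k$. Goyal and Yadav (2026) expand its noisy score around $k=1$. Global tempering changes the weights of the modes. For the local problem, the closest result is that of Xu et al. (2025), which assumes exact scores and separation.

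**Sampling Below the Noise Level.** Gaussian deconvolution and the backward heat equation are classical ill-posed problems (John, 1955; Fan, 1991). Daras et al. (2024) show that exact scores and a consistency condition determine the scores at lower noise. Liang (2025) builds score-based maps with fourth- and sixth-order error in the standard deviation of the noise removed. We determine how much noise can be removed in high dimension when the score is inexact.

**Random Codes and Prediction.** Our lower bound uses soft covering by random codes (Wyner, 1975; Han and Verdú, 1993). Their transition window, of relative width about $d^{-1/2}$, underlies recent query bounds for ordinary diffusion sampling (Xun and Price, 2026; Chen and Wang, 2026; Chen et al., 2026). To reach the optimal constant, we replace each codeword by a designed radial cluster. Both this cluster and our filter use spectral factorization from prediction theory (Bode, 1945; Wiener, 1949). Polynomial approximation of scores in time is used for fast sampling by Gatmiry et al. (2026). For exponentially small errors we use lattice smoothing (Micciancio and Regev, 2007).

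## 3 Analysis

We first examine two examples and then explain the constant. For $Y\sim\mu$ and $Z\sim\phi_1$, the denoiser is

$$D_t(x)=\mathbb E[Y\mid Y+\sqrt tZ=x]=x+t\nabla\log p_t(x).$$

### 3.1 Toy Distributions

**Overlapping Modes.** TSR with its nominal variance parameter replaces $D_t$ by $D_{t+\Delta}$, where $\Delta=1-1/k$. For $\mu=\mathcal N(0,I)$, its probability flow from infinite noise returns a Gaussian whose variance is the target variance times

$$\exp\Big(-\int_{1/k}^\infty\frac{\Delta\,dt}{t(1+t)(1+t+\Delta)}\Big).$$

Its total variation error therefore tends to one whenever $(k-1)\sqrt d\to\infty$, even with exact scores.

**Unknown Variances.** The law $\mathcal N(0,2I)$ is one component of variance $2$ and also a mixture of components of variance $1$. The corresponding targets have variances $2/k$ and $1+1/k$. Without separation, the component variance must therefore be specified. We normalize it to one.

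### 3.2 Interpreting the Threshold

This subsection is heuristic. The logarithm of the squared distance from a sample to its component mean fluctuates by $\sqrt{2/d}$. In these units, changing $\log t$ translates a nearly standard Gaussian kernel. Frequency $\omega$ is attenuated by $e^{-\omega^2/2}$, and signals below $e^{-L}$ are hidden by the model's error.

An ordinary random code hides in the tail of this kernel, after $\sqrt{2L}$ units. This suggests the threshold $k-1=2\sqrt{L/d}$. However, a signal that vanishes on a half-line and has spectral magnitude $e^{-\min(\omega^2/2,L)}$ needs only the delay

$$\frac1\pi\int_{\mathbb R}\frac{\min(\omega^2/2,L)}{\omega^2}\,d\omega=\frac2\pi\sqrt{2L}.$$

This signal yields the hard mixtures, and its convolution inverse yields the sampler.

## 4 Formulation

### 4.1 Preliminaries

Dividing an interpolant $\alpha X+\sigma Z$, with $X\sim p_1$, by $\alpha$ gives a sample from $p_{1+\sigma^2/\alpha^2}$. Noise and velocity predictions convert affinely to denoisers, so one definition covers diffusion and flow models.

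A model $(\hat D_t)_{t\ge1}$ is **$\varepsilon$-accurate** if

$$\mathbb E_{x\sim p_t}|\hat D_t(x)-D_t(x)|^2\le\varepsilon^2\qquad\text{for all }t\ge1.$$

It need not be smooth. If it is randomized, the expectation includes its randomness.

Fix $B\ge2$ and $\delta\in(0,1)$. We assume that $\mu$ is supported in the centered ball of radius $R=d^B$, that $L=\log(1/\varepsilon)\le d^B$, and that $d$ is large in terms of all fixed constants.

- The factor $k$ is **attainable** if one sampler, using $d^{O(1)}$ evaluations, has output within $d^{-B}$ of $p_{1/k}$ in total variation, for every $\mu$ and every $\varepsilon$-accurate model.
- The factor $k$ is **impossible** if every procedure has total variation error at least $1-\delta$ for some finitely supported $\mu$ and some $\varepsilon$-accurate model. The procedure may use the entire model, unlimited computation, and up to $\varepsilon^{-2}$ independent samples from $p_1$.

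Adding noise to the output shows that attainability passes to smaller $k$ and impossibility to larger $k$.

### 4.2 The Limit of Local Temperature

**Theorem 1 (Sharp Threshold).** *For each positive $c\ne4/\pi$ there is $A=A(c,B,\delta)$ such that, whenever $A\log d\le L\le d/A$, the factor*

$$k=1+c\sqrt{L/d}$$

*is attainable if $c<4/\pi$ and impossible if $c>4/\pi$.*

**Theorem 2 (Higher Accuracy).** *There are $A,c_1,c_2>0$, depending only on $B$ and $\delta$, such that for $L\ge A\log d$ the factor $1+c(\sqrt{L/d}+L/d)$ is attainable for $c=c_1$ and impossible for $c=c_2$.*

A fixed $k>1$ thus requires $\varepsilon=e^{-\Omega(d)}$ in the worst case. Simpler mixtures need much less accuracy.

**Theorem 3 (Few Components).** *Restrict to $\mu$ whose support is covered by $N$ unit balls. There are an absolute $c_3>0$ and $A=A(B)$ such that, for $L\ge A\log d$, the factor*

$$k=1+c_3\sqrt{L/(L+\log N)}$$

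*is attainable. Moreover, every fixed $k$ is attainable with $\varepsilon=(Nd)^{-A'}$, where $A'$ and the exponent in the number of evaluations depend only on $k$ and $B$.*

Appendix A proves attainability and Appendix B proves impossibility.

### 4.3 Steering Inference by Extrapolation

> **Sampling with Temporal Score Extrapolation, TSE$(k,\varepsilon)$**
>
> Take the offsets $u_j=\log k+jh$ and weights $\kappa_j$, $0\le j\le J$, from Lemma A.1. They do not depend on $\mu$. To estimate $D_t(x)$ for $1/k\le t<1$, put $t_j=te^{u_j}\ge1$.
>
> 1. Compute estimates $\hat\ell_j$ of $p_{t_j}(x)/p_{t_0}(x)$, with $\hat\ell_0=1$, by numerically integrating the following identity with $\hat D$ in place of $D$:
> $$\frac{\partial\log p_t}{\partial\log t}=\frac12\Big(\nabla\cdot D_t-d+\frac{|D_t-x|^2}t\Big).\tag{1}$$
> 2. Let $j^*$ be the first index with $\hat\ell_j<\varepsilon$, or $J+1$ if there is none.
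> 3. Return the projection onto the ball of radius $R$ of
> $$\frac{\sum_{j<j^*}\kappa_j\hat\ell_j\hat D_{t_j}(x)}{\sum_{j<j^*}\kappa_j\hat\ell_j}.$$
> Return zero if the denominator vanishes.

Before projection, the resulting score is an affine combination of the terms $(t_j/t)\hat s(x,t_j)$, where $\hat s$ is the model's score. Each term has the form used by TSR. The stopping rule prevents the use of levels at which $x$ is too unlikely for the model to be reliable. We then run a standard stochastic sampler, using the original model for $t\ge1$. Theorem 3 applies the same steps after conditioning on a noisier observation.

## 5 Applications

### 5.1 Backward Heat Flow

**Corollary 4.** *Let $\log d\ll L\ll d$ and $k=1+c\sqrt{L/d}$. Consider the supremum of*

$$\mathrm{TV}(\mu*\phi_{1/k},\nu*\phi_{1/k})$$

*over all probability measures on $\mathbb R^d$ with $\mathrm{TV}(\mu*\phi_1,\nu*\phi_1)\le\varepsilon$. It is at most $\varepsilon^{c'}$ for some $c'(c)>0$ if $0<c<4/\pi$. It tends to one if $c>4/\pi$.*

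*Proof.* Convolution contracts total variation, so

$$\mathrm{TV}(\mu*\phi_{1/k},\nu*\phi_{1/k})\le\Big\|\phi_{1/k}-\sum_j\kappa_j\phi_{e^{jh}}\Big\|_1+\varepsilon\|\kappa\|_1.$$

The filter in the proof of Theorem 1 bounds both terms by $d^{O(1)}e^{-\Omega(L)}$. The converse is Lemma B.1. ∎

### 5.2 The Value of a Cleaner Sample

**Corollary 5.** *Let $k\downarrow1$ with $d(k-1)^2\gg\log d$. If two known mixtures have total variation distance at least $1/2$ at level $1/k$, then*

$$\exp\big((\pi^2/8+o(1))\,d(k-1)^2\big)$$

*samples at level $1$ distinguish them with error at most $1/3$. Some pairs require this many.*

*Proof.* Put $L=d(k-1)^2/c^2$. For $c<4/\pi$, Corollary 4 gives distance at least $e^{-L}$ at level $1$, so $O(e^{2L})$ samples suffice. For $c>4/\pi$, Lemma B.1 and subadditivity of squared Hellinger distance show that $e^{2L}$ samples can be insufficient. Let $c\to4/\pi$. ∎

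## 6 Discussion

The range of local temperature sampling is set by the accuracy of the model. Within that range, polynomially many evaluations suffice. Beyond it, fine-tuning and distillation cannot give a general guarantee. Enforcing consistency across noise levels cannot either, because the model in our lower bound is already the exact denoiser of a finite Gaussian mixture.

These are worst-case results for a common, known variance, and they are compatible with the success of TSR on structured data. TSE has a large polynomial overhead, and we have not tested it empirically. The exact threshold for $L$ comparable to $d$, and the best constant in Theorem 3, remain open.

## A Proof of Attainability

Notations:

- $\mathsf P$ denotes a bound of the form $d^{O(1)}$ that may change between occurrences. Its exponent does not depend on $A$.
- The Fourier transform of a function $\gamma$ on $\mathbb R$ is $\hat\gamma(\omega)=\int e^{i\omega r}\gamma(r)\,dr$.
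- $P_b(\omega)=b/(\pi(\omega^2+b^2))$ is the Poisson kernel, and $n=d/2$.
- $G$ is a gain parameter and $\xi=e^{-G/2}$. In every application, $c'\min(L,d)\le G\le L$ with $c'>0$ independent of $A$. Hence $\varepsilon\le\xi$, and $\xi$ is below any prescribed inverse power of $d$ once $A$ and $d$ are large.

We project every model output onto the known ball containing the prior. This cannot increase its error.

### A.1 Lemmas

**Lemma A.1 (Prediction Filter).** *Let $\gamma$ be a probability density on $\mathbb R$ with mass at most $2\varepsilon$ outside $[-\mathsf P,\mathsf P]$. Suppose $|\hat\gamma|\le e^{-W}$, where $W$ is even and $C^1$, $W(0)=0$, and $W'$ is strictly increasing and concave on $[0,\infty)$. Define $\Omega>0$ by $W(\Omega)=L$, and put $w=\min(W,L)$. Suppose $a,b,\Omega\in[1/\mathsf P,\mathsf P]$ and*

$$G\le(P_b*w)(0)-ab.$$

*For every sufficiently small inverse-polynomial $h$ with $a/h\in\mathbb N$, there are real $\kappa_0,\dots,\kappa_J$ such that $Jh\le16L^3/(\Omega G^2)$ and, with $u_j=a+jh$,*

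$$\|\kappa\|_1\le\mathsf P\xi/\varepsilon,\qquad\Big\|\gamma-\sum_j\kappa_j\gamma(\cdot-u_j)\Big\|_1\le\mathsf P\xi.\tag{2}$$

We use this filter with two families of observation densities:

$$\begin{aligned}
\text{(I)}\quad&g_u(x\mid y)=\phi_{te^u}(x-y),&&e^{-a}\le t\le1,\\
\text{(II)}\quad&g_u(x\mid y)=\phi_1(x-(\rho-u)y),&&u_J\le\rho\le2.
\end{aligned}$$

For a prior $\nu$ on a centered ball of radius $\mathsf P$, let $f_u=\int g_u\,d\nu$, and let $m_u(x)$ be the posterior mean.

**Lemma A.2 (Robust Extrapolation).** *Suppose $\|\kappa\|_1\le\mathsf P\xi/\varepsilon$ and, for all $y$ outside a set of $\nu$-measure at most $\varepsilon$,*

$$\int\Big|g_0-\sum_j\kappa_jg_{u_j}\Big|\,dx\le\mathsf P\xi,\qquad\int\frac{g_0^2}{g_a}\,dx\le\varepsilon^{-0.9}.\tag{3}$$

*For sufficiently small inverse-polynomial $h$, TSE can be implemented with $\mathsf P$ evaluations of estimates $\hat m_u$, at a fixed list of levels in $[u_0,u_J]$. If $\mathbb E_{f_u}|\hat m_u-m_u|^2\le\varepsilon^2$ at these levels, its output satisfies*

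$$\mathbb E_{f_0}|\tilde m-m_0|^2\le\mathsf Pe^{-G/40}.$$

**Lemma A.3 (Sampling).** *Given bounded estimates of $D_t$ with mean squared error at most $\eta^2$ for all $t\ge1/k$, a sampler using at most $T$ evaluations has output law $\tilde p$ with $\mathrm{KL}(p_{1/k}\|\tilde p)\le kR^2/T+k\eta^2/2$.*

### A.2 Proof of Theorems

In Lemma A.1, concavity of $W'$ makes $W(\omega)/\omega^2$ nonincreasing for $\omega>0$. Thus $w\ge L\min(\omega^2/\Omega^2,1)$, and for $\theta>0$,

$$(P_{\theta\Omega}*w)(0)\ge\frac{L\theta}\pi\int\frac{\min(x^2,1)}{x^2+\theta^2}\,dx\ge L\theta\Big(\frac4\pi-\theta\Big).\tag{4}$$

Indeed, the integral equals $4$ at $\theta=0$, and it falls by at most $\int\theta^2/(x^2+\theta^2)\,dx=\pi\theta$.

For Theorems 1 and 2, use family (I) with $\nu=\mu$ and $a=\log k$. Let $\gamma$ be the density of $\log(\chi_d^2/d)$. Markov's and Chernoff's inequalities bound its mass outside $[-L-1,L+1]$ by $2\varepsilon$. The product formula for the Gamma function gives

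$$-\log|\hat\gamma(\omega)|=\frac12\sum_{j\ge0}\log\Big(1+\frac{\omega^2}{(n+j)^2}\Big)\ge\int_0^{|\omega|}\arctan(v/n)\,dv=:W(\omega),$$

where we compared the sum with its integral. In polar coordinates,

$$\Big\|\phi_t-\sum_j\kappa_j\phi_{te^{u_j}}\Big\|_1=\Big\|\gamma-\sum_j\kappa_j\gamma(\cdot-u_j)\Big\|_1.$$

So (2) gives the first part of (3). For the second,

$$\int\frac{\phi_t^2}{\phi_{kt}}=\Big(\frac{k^2}{2k-1}\Big)^{d/2}\le\min\big(e^{d(k-1)^2/2},\,k^{d/2}\big).\tag{5}$$

**Proof of Theorem 1, attainability.** Since $W(\omega)=\frac{\omega^2}d(1+O(\omega^2/d^2))$, we have $\Omega=\sqrt{Ld}\,(1+O(1/A))$. Take $\theta=(4/\pi-c)/2$ and $b=\theta\Omega$. Then $ab\le\theta cL(1+O(1/A))$, so (4) permits $G=\theta^2L/2$ for large $A$.

The bound (5) is at most $e^{c^2L/2}\le\varepsilon^{-0.9}$, because $8/\pi^2<0.9$. Lemma A.2 therefore extends the model to $t\ge1/k$ with squared error $\mathsf Pe^{-\theta^2L/80}$. Lemma A.3 and Pinsker's inequality finish the proof. ∎

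**Proof of Theorem 2, attainability.** We have $\Omega\ge2L/\pi$. Also $\arctan(v/n)\ge\pi/2-n/v$, so $W(\omega)\ge\frac\pi2(\omega-n)-n\log(\omega/n)$ for $\omega\ge n$. For $L\ge d$, integration over $[n,\Omega]$ gives

$$(P_n*w)(0)\ge n\big(\log(L/d)-C_0\big)$$

with an absolute $C_0>0$.

If $k=e^{-C_0-2}L/d$ is at least $2$, take $b=n$ and $G=d$. Now (5) is at most $e^{L/2}$, and the three lemmas show that $k$ is attainable. Theorem 1 with $c=1$ covers $L\le d/A$. In the remaining range, $L/d$ is bounded, and we apply Theorem 1 with the weaker accuracy $e^{-d/A}$. ∎

**Proof of Theorem 3.** We may assume $N\le(3R)^d$. After changing constants, we may also assume that the model is $\varepsilon^2$-accurate. We allow covering balls of any radius $r\le\sqrt L$.

*Localization.* Partition the support into cells inside the covering balls, with masses $w_i$. Let $X_2=Y+\sqrt2Z$, and let $q_i$ be its density given cell $i$. Let $Y'$ be a conditionally independent posterior draw given $X_2$. If balls $i,j$ are at distance $\Delta$, the probability that $(Y,Y')$ lies in cells $(i,j)$ is

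$$\int\frac{w_iw_jq_iq_j}{p_2}\le\sqrt{w_iw_j}\int\sqrt{q_iq_j}\le2\sqrt{w_iw_j}\,e^{-\Delta^2/32}.$$

For $\Delta>0$, the last step is Cauchy–Schwarz on each side of the bisecting hyperplane, which each density crosses with probability at most $e^{-\Delta^2/16}$. Summing over cells and applying Jensen's inequality gives

$$\mathbb E\exp\big((|Y-D_2(X_2)|-4r)_+^2/32\big)\le2N.$$

Put $y_0=\hat D_2(X_2)$ and $S^2=C(L+\log N)$, for a large absolute $C$. Then $\Pr(|Y-y_0|>S)\le\varepsilon^2$.

*The filter.* Use Lemma A.1 with $\gamma=\mathcal N(0,S^{-2})$, $W=\omega^2/(2S^2)$ and $\Omega=S\sqrt{2L}$. Take $a=L/\Omega$ and $b=\Omega/8$. By (4), we may take $G=L/60$. Then $u_J=O(a)$, so $u_J\le1/2$ for large $C$.

For family (II) and $0<|y|\le S$, the first integral in (3) is the residual norm in (2) with $\gamma$ replaced by $\mathcal N(0,|y|^{-2})$. This replacement is a further convolution, so it cannot increase the norm. The case $y=0$ follows by continuity. The second integral is $e^{a^2|y|^2}\le e^{L/2}$.

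*Reduction to (II).* Let $k=1+a$ and $1/k\le t\le1$. Given $X_t\sim p_t$, obtain $X_2$ by adding noise. Put $\rho=\sqrt{1/t-1/2}$. Computing the noise covariances shows that

$$x:=\frac{X_t/t-X_2/2}\rho-\rho y_0=\rho(Y-y_0)+Z',$$

where $Z'$ is standard normal and independent of $(Y,X_2,y_0)$.

Let $\nu$ be the conditional law of $Y-y_0$ given $(X_2,y_0)$. With $\alpha=\rho-u$ and $\beta=1/2+\alpha^2$, Bayes' formula gives

$$m_u(x)=D_{1/\beta}\Big(\frac{X_2/2+\alpha^2y_0+\alpha x}\beta\Big)-y_0.$$

In particular, $m_0(x)=D_t(X_t)-y_0$. For $u\in[a,u_J]$ we have $0\le\alpha\le2^{-1/2}$, so $1/\beta\ge1$ and the model supplies $\hat m_u$. When $x\sim f_u$, the argument of $D_{1/\beta}$ has unconditional law $p_{1/\beta}$. Thus the average squared error of $\hat m_u$ is at most $\varepsilon^4$.

By Markov's inequality, the hypotheses of Lemma A.2 hold conditionally with probability at least $1-\mathsf P\varepsilon$. All estimates are bounded by $\mathsf P$, so we obtain squared error $\mathsf Pe^{-L/2400}$ for $t\ge1/k$. Lemma A.3 proves the first claim.

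*Iteration.* When $L\ge\log N$, the gain $a$ is bounded below by an absolute constant. The extension is itself a randomized model, with accuracy $\varepsilon^{c'}$ for an absolute $c'>0$. Rescale its lowest level to one and repeat. A fixed $k$ needs a bounded number of rounds, and all radii grow by a bounded factor. For large $A'$, every round meets the required lower bounds on $L$. ∎

### A.3 Proof of Lemmas

**Proof of Lemma A.1.** Assume $\Omega h\le1$ and $Lbh\le1$. Let $w_h$ be the periodic extension of $w$ from $[-\pi/h,\pi/h]$. Then $0\le w_h\le w$, with $w_h=w$ on $|\omega|\le2\pi/h-\Omega$.

Let $F$ be the outer function on the unit disc with $F(0)>0$ and

$$\log|F(e^{ih(\omega+iv)})|=(P_v*w_h)(\omega),\qquad v>0.$$

Its Taylor coefficients are real because $w_h$ is even, and $1\le|F|\le e^L$.

Both $P_b$ and $L-w$ are symmetric and decreasing in $|\omega|$, so $P_b*w$ is smallest at zero. For $|\omega|\le\pi/h$, the Poisson tail gives $P_b*(w-w_h)\le Lbh\le1$. Hence

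$$|F(z)|\ge e^{G+ab-1}\qquad\text{on }|z|=e^{-hb}.\tag{6}$$

Concavity gives $W'(\Omega)\le2L/\Omega$. Since $0\le w\le L$, it follows that $|w(\omega+v)-w(\omega)|\le L\sqrt{2|v|/\Omega}$. Put

$$b_0=\Omega(G/4L)^2,\qquad\varrho=e^{-hb_0},\qquad Q(z)=F(\varrho z).$$

Using $\int P_{b_0}(v)|v|^{1/2}dv=\sqrt{2b_0}$, we obtain

$$|Q(e^{ih\omega})|\le e^{w(\omega)+G/2}.\tag{7}$$

Let $n_0=a/h$, and let $U$ be the Taylor polynomial of $1/Q$ of degree $n_0-1$. Cauchy's estimate and (6) bound each of its coefficients by $e^{1-G}$. Define $\kappa$ by

$$Q(z)U(z)=1-\sum_{j\ge0}\kappa_jz^{n_0+j}.$$

The $j$th coefficient of $Q$ has modulus at most $e^L\varrho^j$. Therefore $|\kappa_j|\le n_0e^{1-G+L}\varrho^j$, which gives the first bound in (2).

The residual $\gamma-\sum_{j\ge0}\kappa_j\gamma(\cdot-u_j)$ has Fourier transform $(QU)(e^{ih\omega})\hat\gamma(\omega)$. By (7), its modulus is at most $en_0\xi e^{-(W-L)_+}$. Convexity gives $W-L\ge L(|\omega|/\Omega-1)$ for $|\omega|\ge\Omega$. By Plancherel's theorem, the residual has $L^2$ norm at most $\mathsf P\xi$. Likewise $\|\gamma\|_2\le\mathsf P$.

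Truncate at $J=\lfloor L/(hb_0)\rfloor$. The discarded coefficients have absolute sum at most $\mathsf P\xi$, so the $L^2$ bound persists. Cauchy–Schwarz converts it to an $L^1$ bound on $[-\mathsf P,u_J+\mathsf P]$. Outside this interval, the $L^1$ norm is at most $2\varepsilon(1+\|\kappa\|_1)\le\mathsf P\xi$. ∎

**Proof of Lemma A.2.**

*Step 1: density ratios.* For (I), $\partial_u\log f_u$ is given by (1) at level $te^u$. For (II),

$$\partial_u\log f_u=\nabla\cdot m_u+(\rho-u)|m_u|^2-\langle m_u,x\rangle.$$

Both identities follow by differentiation under the integral.

Choose a ball $\mathcal B$ of radius $\mathsf P$ with $f_0$-mass at least $1-\varepsilon$. Fix $x\in\mathcal B$, $u\in[u_0,u_J]$ and a coordinate vector $\mathbf e$. The entire function $\log g_{u+z}(x+z'\mathbf e\mid y)$ has first derivatives bounded on $|z|,|z'|\le1$ by a polynomial in $d$ that does not depend on $h$, $u$ or $y$. Choose $h$ so that it changes by at most $1/4$ on $|z|,|z'|\le2h$. On this polydisc,

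$$|f_{u+z}(x+z'\mathbf e)/f_u(x)-1|\le1/2.\tag{8}$$

Consequently, $m$ and $\partial_u\log f$ are analytic there and bounded by $\mathsf P$.

Let $s=\lceil L\rceil$. In either variable, their Taylor polynomials of degree $2s-1$ have error at most $\mathsf P4^{-s}\le\mathsf P\varepsilon$ on $[-h,h]$. Compute the divergence coordinatewise by the central difference rule

$$F'(0)\approx\frac sh\sum_{i=1}^s\frac{(-1)^{i+1}(s!)^2}{i(s-i)!(s+i)!}\big(F(ih/s)-F(-ih/s)\big).$$

Integrate over each $[u_{j-1},u_j]$ by $s$-point Gauss–Legendre quadrature. Both rules are exact for these polynomials and have total absolute weight at most $\mathsf P$.

Write $q=f_0(x)$ and $q_j=f_{u_j}(x)$. Let $\zeta_j$ be the absolute error of the resulting estimate of $\log(q_j/q_{j-1})$, with $\zeta_0=0$. It is at most $\mathsf P\varepsilon$ plus $\mathsf P$ times the sum of the model errors at its query points. By (8), the density at each of these points is at least $q_j/2$. Hence

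$$\mathbb E\int_{\mathcal B}q_j\zeta_j^2\,dx\le\mathsf P\varepsilon^2.\tag{9}$$

*Step 2: a good event.* Put $\Gamma=e^{G/40}\le\varepsilon^{-1/40}$ and $K=\sum_j\kappa_jg_{u_j}$. For $x\sim f_0$, with probability at least $1-\mathsf P/\Gamma$, we have $x\in\mathcal B$ and

$$\sum_jq_j\le\Gamma q,\qquad\sum_jq_j\big(\zeta_j^2+|\hat m_{u_j}-m_{u_j}|^2\big)\le\Gamma\varepsilon^2q,\tag{10}$$

$$\int|K-g_0|\,d\nu\le\Gamma\xi q,\qquad q\le2\Gamma\varepsilon^{-0.9}q_0.\tag{11}$$

The first three bounds follow from Markov's inequality, (9) and (3). In the third, the exceptional $y$ contribute at most $\varepsilon(1+\|\kappa\|_1)\le\mathsf P\xi$ after integration in $x$. For the fourth, put $\Gamma'=\Gamma\varepsilon^{-0.9}$ and use

$$\Pr(q>2\Gamma'q_0)\le2\iint(g_0-\Gamma'g_a)_+\,dx\,d\nu\le2\varepsilon+2/\Gamma.$$

We work on this event from now on.

*Step 3: the stopping rule.* We claim that $\zeta_j\le1/J$ for $1\le j\le\min(j^*,J)$. Suppose this holds at earlier indices. Then $q_{j-1}/q_0\ge\hat\ell_{j-1}/e\ge\varepsilon/e$, and (8) gives $q_j\ge\varepsilon q_0/(2e)$. By (10) and (11),

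$$\zeta_j^2\le4e\Gamma^2\varepsilon^{0.1}\le4e\varepsilon^{0.05}\le J^{-2}$$

for large $A$. This proves the claim.

Define $\theta_j=\hat\ell_jq_0/q_j$ for $j<j^*$, and $\theta_j=0$ otherwise. Then $\theta_0=1$ and $0\le\theta_j\le e$. For $1\le j<j^*$ we have $|\theta_j-\theta_{j-1}|\le e\zeta_j$. If $j^*\le J$, then $q_{j^*}\le e\varepsilon q_0$. Cauchy–Schwarz and (10) now give

$$V:=\sum_{j=1}^J|\theta_j-\theta_{j-1}|\,q_j\le11\Gamma\varepsilon q.$$

*Step 4: the filter tolerates these errors.* For fixed $x$ and $y$, the function $u\mapsto g_u(x\mid y)$ is log-concave. Let $j(y)$ maximize $g_{u_j}(x\mid y)$. Every index $i$ between $j$ and $j(y)$ has $g_{u_i}\ge g_{u_j}$. Telescoping gives

$$|\theta_j-\theta_{j(y)}|\,g_{u_j}\le\sum_{i=1}^J|\theta_i-\theta_{i-1}|\,g_{u_i}.$$

The right side has $\nu$-integral $V$. It also bounds $|1-\theta_{j(y)}|g_0$. Indeed, this term vanishes if $j(y)=0$, and otherwise log-concavity gives $g_0\le g_{u_0}$.

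Now decompose

$$\sum_j\kappa_j\theta_jg_{u_j}-g_0=\sum_j\kappa_j(\theta_j-\theta_{j(y)})g_{u_j}+\theta_{j(y)}(K-g_0)+(\theta_{j(y)}-1)g_0.$$

Its $L^1(\nu)$ norm is at most $(\|\kappa\|_1+1)V+e\Gamma\xi q\le\mathsf P\Gamma\xi q$.

Integrate this difference against $1$ and against $y$. By (10), replacing $m_{u_j}$ with $\hat m_{u_j}$ adds error at most $e\|\kappa\|_1\Gamma\varepsilon q$. Thus the denominator and numerator of TSE, multiplied by $q_0/q$, are within $\mathsf P\Gamma\xi$ of $1$ and $m_0(x)$, respectively. Their ratio has error at most $\mathsf P\Gamma\xi$. Off the good event, projection bounds the error by $\mathsf P$. The mean squared error is at most $\mathsf P(\Gamma^2\xi^2+1/\Gamma)\le\mathsf P/\Gamma$. ∎

**Proof of Lemma A.3.** We use the standard localization argument (El Alaoui and Montanari, 2022; Benton et al., 2024). The process $z_\beta=\beta Y+B_\beta$, with $B_\beta$ a Brownian motion, has drift $m_\beta=D_{1/\beta}(z_\beta/\beta)$ in its own filtration. This drift is a martingale bounded by $R$, and $z_k/k\sim p_{1/k}$.

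Run the Euler scheme with step $k/T$ and the estimated drift, using zero drift on the first step. By Girsanov's theorem, the divergence is at most half the integrated mean squared drift error along the true process. Martingale orthogonality splits this error into three parts. Freezing the drift costs at most $kR^2/T$, since the increments of $\mathbb E|m_\beta|^2$ telescope. The first step costs at most $kR^2/T$, and estimation costs at most $k\eta^2$. For randomized estimates, condition on their seeds and use convexity. ∎

## B Proof of Impossibility

Notations:

- $H(p,q)=\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance, and $M\ge2$ is a fixed integer.
- $n=d/2$, $\Lambda=\sqrt{2L}$, and $\varsigma^2=\operatorname{Var}\log\chi_d^2=\sum_{j\ge0}(n+j)^{-2}\sim2/d$.
- $r(z)=(\log|z|^2-\mathbb E\log\chi_d^2)/\varsigma$ is the standardized log-radius.
- $g$ is the density of $r(Z)$ for $Z\sim\phi_1$. Under $\phi_{e^{\varsigma v}}$, the density of $r$ is $g(\cdot-v)$.
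- $V(b)=V(0)e^{n\varsigma b}$ is the volume of $\{z:r(z)\le b\}$.
- Constants $C$ may depend on $M$ and on the fixed parameter $\eta$ below.

### B.1 Lemmas

In the first two lemmas, $d,L\to\infty$ with $L=o(d)$.

**Lemma B.1 (Hidden Mixtures).** *Let $c>4/\pi$ and $k=1+c\sqrt{L/d}$. There are $c'>0$ and finitely supported probability measures $\mu_1,\dots,\mu_M$ in the ball of radius $d$ such that*

$$H(\mu_i*\phi_1,\mu_j*\phi_1)\le e^{-(1+c')L}\qquad\text{for all }i,j,$$

*while one sample from $\mu_i*\phi_{1/k}$ identifies $i$ with probability $1-o(1)$.*

**Lemma B.2 (Steep Profile).** *Fix $\eta\in(0,1)$. Put $a=\frac2\pi(1+\eta)\Lambda$ and $\tau^2=(1+\eta)^2-1$. There are $C_1=C_1(\eta)$ and a real function $\lambda$ supported in $[-C_1\Lambda,C_1\Lambda]$ such that*

$$\int\lambda=1,\qquad\|\lambda-\mathcal N(a,\tau^2)\|_1\to0,\qquad\sup_{r\le0}|\lambda*g(r)|\le C\Lambda e^{-L}.$$

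**Lemma B.3 (Common Model).** *Let $t_0=1-1/d$. Suppose $\mu_1,\dots,\mu_M$ lie in the ball of radius $R$, and the laws $\mu_i*\phi_{t_0}$ have pairwise Hellinger distance at most $\zeta$. Let $\bar\mu$ be their average mixing measure, and put $\mu_i'=(1-1/d)\mu_i+\bar\mu/d$. For every $i$ and $t\ge1$, the exact denoiser of $\bar\mu$ has mean squared error at most $4Md^3(R^2+1)\zeta^2$ as a model for $\mu_i'$.*

### B.2 Proof of Theorems

**Proof of Theorem 1, impossibility.** If no suitable $A$ existed, there would be a sequence of counterexamples with $L/\log d\to\infty$ and $L/d\to0$. It therefore suffices to prove impossibility eventually along every such sequence.

Take $M>2/\delta$, and apply Lemma B.1 with a constant strictly between $4/\pi$ and $c$. Scale its measures by $\sqrt{t_0}$. They are now close at level $t_0$. Since $1/d=o(\sqrt{L/d})$, they remain identifiable at level $1/k$, by adding noise before testing. Their modifications $\mu_i'$ are also identifiable.

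By Lemma B.3, one model is $\varepsilon$-accurate for all the $\mu_i'$. Their data distributions have pairwise Hellinger distance $o(\varepsilon)$. So the laws of $\varepsilon^{-2}$ independent data samples differ by $o(1)$ in total variation, and the same is true of the output laws of any procedure.

Apply the identifying test to that output. For some $i$, the test returns $i$ with probability at most $1/M+o(1)$ when the truth is $\mu_i'$. Under the correct target, it returns $i$ with probability $1-o(1)$. The total variation error is therefore at least $1-\delta$. ∎

**Proof of Theorem 2, impossibility.** Theorem 1 with $c=2$ covers $L\le d/A$. An example for $L=d$ also covers $d/A\le L\le d$. So assume $L\ge d$.

By the Minkowski–Hlawka theorem, some lattice has minimum distance at least $\sqrt L$ and determinant at most the volume of the ball of radius $\sqrt L$. Let $\mathcal L$ be its dual, so that $\det\mathcal L\ge(\sqrt{d/L}/C)^d$. For $v\ge1/2$ and all $x$, Poisson summation and a packing bound give

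$$\Big|\det\mathcal L\sum_{y\in\mathcal L}\phi_v(y-x)-1\Big|\le\sum_{j\ge1}(2j+3)^de^{-\pi^2j^2L}\le e^{-4L}.\tag{12}$$

For a small constant $c'$, a ball of radius $2c'd/\sqrt L$ has volume less than $\det\mathcal L/M$. We can thus greedily choose $M$ cosets of $\mathcal L$ with pairwise distances at least $2c'd/\sqrt L$. Let $\mu_i$ have weights proportional to $\phi_1$ on the $i$th coset.

The identity $\phi_1(y)\phi_1(x-y)=\phi_2(x)\phi_{1/2}(y-x/2)$ and (12) give

$$\mu_i*\phi_1=(1+O(e^{-4L}))\phi_2.$$

Since $\phi_1(y)=2^{d/2}e^{-|y|^2/4}\phi_2(y)$, (12) also bounds the mass of $\mu_i$ outside radius $5\sqrt L$ by $e^{-4L}$. Condition on this ball. The resulting finite mixtures have pairwise Hellinger distance $O(e^{-2L})$ at level $1$.

At level $1/k$, the noise has norm at most $2\sqrt{d/k}$ with probability $1-o(1)$. For $k\ge CL/d$ with $C$ large, the nearest coset identifies $i$. Rescale and apply Lemma B.3 as in the previous proof. ∎

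### B.3 Proof of Lemmas

We need two facts about $g$. With $c_j=1/(\varsigma(n+j))$, the Gamma product formula reads

$$1/\hat g(\omega)=\prod_{j\ge0}(1+ic_j\omega)e^{-ic_j\omega},\qquad\sum_jc_j^2=1,\qquad\max_jc_j\to0.$$

Hence $1/\hat g$ is entire and tends to $e^{\omega^2/2}$ locally uniformly. Its logarithmic derivative has modulus at most $|\omega|$ on $\mathbb R$. From $|(1+z)e^{-z}|\le e^{|z|^2/2}$ we get

$$|1/\hat g(\omega)|\le e^{|\omega|^2/2}\qquad(\omega\in\mathbb C).\tag{13}$$

Also, $g$ is log-concave, and Stirling's formula gives $\log g(r)=-(1+o(1))r^2/2+O(1)$ for $r=o(\sqrt d)$. Consequently,

$$g\le C,\qquad\sup_{|r|\ge2\Lambda}g(r)+\int_{|r|\ge2\Lambda}g\le e^{-3L}.\tag{14}$$

**Proof of Lemma B.2.**

*Construction.* On the upper half-plane, using the principal logarithm, define

$$\Theta(z)=1+\frac1{\pi i}\Big((z^2-1)\log\frac{z-1}{z+1}+2z\Big).$$

This function is bounded, analytic, and continuous up to the real line. There $\operatorname{Re}\Theta(x)=\min(x^2,1)$, so $\operatorname{Re}\Theta\ge0$ throughout. It extends analytically across $(-1,1)$, with

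$$\Theta(z)=-\frac{4i}\pi z+z^2+O(z^3).\tag{15}$$

Its derivative has logarithmic singularities at $\pm1$ and is $O(x^{-2})$ at infinity, so $\Theta'\in L^2(\mathbb R)$.

Define $\beta>0$ by $1-3\beta=1/(1+\eta)$, and put $\Omega=(1-3\beta)\Lambda$. Let

$$F(\omega)=\frac{e^{-L\Theta(\omega/\Omega)}}{(1-i\omega/\Omega)^2},\qquad\chi=\mathbf 1_{\{|\omega|\le(1-2\beta)\Lambda\}}*\mathcal N(0,\beta^2/4).$$

Define $\lambda$ by $\hat\lambda=F\chi/\hat g$. Conjugate symmetry makes $\lambda$ real.

*Gaussian limit.* For $|\omega|\le(1-\beta)\Lambda$, we have $|F|\le e^{-(1/2+\beta)\omega^2}$. For larger $|\omega|$, we have $\chi+|\chi'|\le Ce^{-2\omega^2}$. With (13), this gives

$$|F|(\chi+|\chi'|)/|\hat g|\le Ce^{-\beta\omega^2}\qquad\text{on }\mathbb R.\tag{16}$$

Since $a=4L/(\pi\Omega)$, (15) shows that $e^{-ia\omega}\hat\lambda$ converges to $e^{-\tau^2\omega^2/2}$ locally uniformly, together with its derivative.

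On $|\omega|\le\Omega/2$, the logarithmic derivative of $e^{-ia\omega}F/\hat g$ is $O(1+|\omega|)$. So (16) dominates the derivative of $e^{-ia\omega}\hat\lambda$ there. On the complement, (16) and $\Theta'\in L^2$ bound the $L^2$ norm of that derivative by $L^{O(1)}e^{-\beta\Omega^2/4}$. The convergence therefore holds in the Sobolev space $W^{1,2}$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ gives the claimed $L^1$ limit.

*Cancellation on a half-line.* For $r\le0$, closing the contour upward gives $\int F(\omega)e^{-i\omega r}d\omega=0$. Therefore

$$|\lambda*g(r)|\le\frac1{2\pi}\int|F|(1-\chi)\le\Omega e^{-L}.$$

Here we used $1-\chi\le2e^{-4L}$ on $|\omega|\le\Omega$, and $|F|=e^{-L}/(1+\omega^2/\Omega^2)$ elsewhere.

*Truncation.* We have $|\chi(\omega+i\Lambda)|\le e^{2\Lambda^2/\beta^2}\chi(\omega)$, and $|F|\le1$ in the upper half-plane. Shift the inversion contour to height $\Lambda$ and use (13). This gives $|\lambda(v)|\le e^{CL+\Lambda v}$.

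For large $C_1\ge2$, the part of $\lambda$ below $-C_1\Lambda$ thus has $L^1$ norm at most $e^{-L}$. The part above $C_1\Lambda$ has norm $o(1)$ by the Gaussian limit. By (14), removing both changes $\lambda*g$ by $O(e^{-L})$ on $r\le0$. Remove them and normalize. ∎

**Proof of Lemma B.1.** It suffices to obtain Hellinger distance $CL^{3/2}e^{-L}$. The stated bound then follows by using $c_0\in(4/\pi,c)$ and $(c/c_0)^2L$ in place of $c$ and $L$.

*Construction.* Choose $\eta\in(0,1)$ with $\frac4\pi(1+\eta)+6\eta<c$. Take $\lambda$ from Lemma B.2, and put $b=(C_1+2)\Lambda$. For $1\le i\le M$, define

$$\lambda_i=\lambda(\cdot-b-i\eta\Lambda/M),\qquad\lambda_\flat=\Lambda^{-2}\mathbf 1_{[0,b]},\qquad\lambda_\circ=\lambda_\flat+\sum_i\max(-\lambda_i,0).$$

Each $\lambda_i$ is supported in $[2\Lambda,2b]$, and $\int\lambda_\circ=o(1)$. For a profile $\psi$, write

$$\Phi_t[\psi]=\int\phi_{e^{\varsigma v}-1+t}\,\psi(v)\,dv.$$

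Then $\Phi_0[\psi]*\phi_t=\Phi_t[\psi]$. The function $\Phi_1[\psi]$ is radial, with value $(\psi*g)(r)/V'(r)$ at log-radius $r$.

Let $U$ be the ball of radius $d/2$, and put $N=\lceil|U|/V(b-\eta\Lambda/2)\rceil$. Let $\mathcal C_1,\dots,\mathcal C_M$ be independent empirical measures, each of $N$ independent uniform codewords in $U$. With indices taken modulo $M$, define the probability measures

$$\mu_i=\frac1{M(1+\int\lambda_\circ)}\sum_{j=1}^M\mathcal C_j*\Phi_0[\lambda_{i+j}+\lambda_\circ].$$

*Closeness at level $1$.* Split $\Phi_1[\lambda_i]$ into three parts according to its log-radius.

1. On $[0,b]$, we have $|\lambda_i*g|\le C\Lambda e^{-L}$ and $\lambda_\flat*g\ge\Lambda^{-2}/4$. This part is bounded in absolute value by $C\Lambda^3e^{-L}\Phi_1[\lambda_\flat]$.
2. Outside $[0,3b]$, its $L^1$ norm is $O(e^{-3L})$ by (14).
3. The part $\Psi_i$ on $(b,3b]$ is supported within radius $2\sqrt d$. It satisfies $\|\Psi_i\|_2^2\le\|\Psi_i\|_1\|\Psi_i\|_\infty\le C/V(b)$.

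Enlarging the radius of $U$ by $2\sqrt d$ multiplies its volume by at most $e^{4\sqrt d}$. Independence and Cauchy–Schwarz give

$$\mathbb E\|(\mathcal C_j-\mathrm{Unif}_U)*\Psi_i\|_1\le\Big(\frac{Ce^{4\sqrt d}|U|}{NV(b)}\Big)^{1/2}\le Ce^{2\sqrt d-n\varsigma\eta\Lambda/4}=o(e^{-3L}).$$

The last step holds because $n\varsigma\Lambda\sim\sqrt{dL}$ dominates both $\sqrt d$ and $L$.

The sum $\sum_j\mathrm{Unif}_U*\Psi_{i+j}$ does not depend on $i$. Hence, with probability $1-o(1)$, any two of the densities $p=\mu_i*\phi_1$ and $q=\mu_{i'}*\phi_1$ satisfy

$$p-q=E_1+E_2,\qquad|E_1|\le C\Lambda^3e^{-L}p,\qquad\|E_2\|_1\le Ce^{-3L}.$$

Splitting the integral according to whether $|E_1|\ge|E_2|$ gives

$$H^2(p,q)\le\int\frac{(p-q)^2}{p+q}\le4\int\frac{E_1^2}p+2\|E_2\|_1\le CL^3e^{-2L}.$$

*Identification at lower noise.* Put $t_*=1-\varsigma(a+3\eta\Lambda)$. Since $\varsigma\Lambda\sim2\sqrt{L/d}$, our choice of $\eta$ gives $t_*\ge1/k$ for large $d$. A test may add noise, so it suffices to identify $i$ at level $t_*$.

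Uniformly for $0\le v\le2b$,

$$\varsigma^{-1}\log(e^{\varsigma v}-1+t_*)=v-a-3\eta\Lambda+o(\Lambda).$$

Consider a sample $X$ generated from a codeword $y$ with profile $\lambda_l+\lambda_\circ$. The Gaussian limit in Lemma B.2 gives

$$r(X-y)=b-3\eta\Lambda+l\eta\Lambda/M+o(\Lambda)\quad\text{in probability}.\tag{17}$$

In particular, $r(X-y)\le b-\eta\Lambda$ with probability $1-o(1)$. Averaged over the codebooks, the probability that another codeword is this close is at most

$$MNV(b-\eta\Lambda)/|U|\le2Me^{-n\varsigma\eta\Lambda/2}\to0.$$

Thus $X$ determines $y$ and its codebook index $j$. Equation (17) then determines $l\equiv i+j$, and hence $i$. By Markov's inequality, some realization of the codebooks has both closeness and identifiability.

*Finite support.* Each Gaussian in a cluster has variance at most one. The mass of $\mu_i$ outside radius $d$ is therefore at most $e^{-3L}$. Move this mass into the ball, which changes Hellinger distances by $O(e^{-3L/2})$. Then round to a finite net. Gaussian translation is continuous in $L^1$, so a sufficiently fine net preserves both conclusions. ∎

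**Proof of Lemma B.3.** Let $\bar p_t=\bar\mu*\phi_t$ and $\varrho_t=(\mu_i'*\phi_t)/\bar p_t$. Then $1/d\le\varrho_t\le M$. Convexity of $H^2$ gives

$$\mathbb E_{\bar p_{t_0}}(\varrho_{t_0}-1)^2\le4M\,\mathbb E_{\bar p_{t_0}}(\sqrt{\varrho_{t_0}}-1)^2\le4M\zeta^2.$$

Let $X_t$ be Brownian motion started from $Y\sim\bar\mu$. For $t\ge1$, we have $\varrho_t(x)=\mathbb E[\varrho_{t_0}(X_{t_0})\mid X_t=x]$. Differentiating gives

$$\nabla\varrho_t(x)=\frac{\operatorname{Cov}(\varrho_{t_0}(X_{t_0}),X_{t_0}\mid X_t=x)}{t-t_0}.$$

Given $Y$ and $X_t=x$, the variable $X_{t_0}$ has mean $(1-t_0/t)Y+(t_0/t)x$ and covariance at most $I$. Thus $\operatorname{Cov}(X_{t_0}\mid X_t)\preceq(R^2+1)I$.

The two denoisers differ by $t\nabla\log\varrho_t$. By Cauchy–Schwarz, their mean squared difference under $\mu_i'*\phi_t$ is

$$t^2\,\mathbb E_{\bar p_t}\frac{|\nabla\varrho_t|^2}{\varrho_t}\le\frac{t^2}{(t-t_0)^2}\,d(R^2+1)\cdot4M\zeta^2\le4Md^3(R^2+1)\zeta^2.\qquad∎$$
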